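# A SHORT PROOF OF THE CENTRAL LIMIT THEOREMS FOR RECURSIVE ESTIMATORS IN STOCHASTIC DAMPING HAMILTONIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an exponentially ergodic damping Hamiltonian system with smooth coefficients of polynomial growth and constant non-degenerate noise on the velocity. Only positions are observed. We give a short proof of the central limit theorems of Cattiaux, León and Prieur for recursive estimators of the invariant density, the drift and the diffusion matrix. One change of variables and one martingale argument treat the density and the drift together, under weaker conditions on the steps and bandwidths. We correct two normalizations in the original statements, and add a condition that is missing when the drift estimator uses two sets of bandwidths.

*MSC 2010:* 62G07, 60H10, 60F05.

*Keywords:* kinetic diffusion, recursive kernel estimator, partial observations, martingale central limit theorem.

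## 1. Introduction.

Consider the position and velocity $Z_t=(X_t,Y_t)\in\mathbb R^{2d}$ of a system obeying

$$dX_t=Y_t\,dt,\qquad dY_t=b(Z_t)\,dt+\sigma\,dW_t,\qquad b(x,y)=-c(x,y)y-\nabla V(x). \tag{1.1}$$

Here $W$ is a standard $(\mathcal F_t)$-Brownian motion and the constant matrix $\sigma$ is symmetric and positive definite. Under the hypotheses of Section 2, the process has a unique invariant law $\mu$, with density $p_s$.

The data are the positions at times $i,\ i+h_i,\ i+2h_i,\ i+3h_i$, where $0<h_i<1/3$. Put

$$\Delta_1(X_t,h)=\frac{X_{t+h}-X_t}{h},\qquad \Delta_2(X_t,h)=\frac{X_{t+h}-2X_t+X_{t-h}}{h^2},\qquad \hat Z_i=(X_i,\Delta_1(X_i,h_i)).$$

Fix a point $z=(x,y)$, a kernel $K$ and positive bandwidths $b_{1,i},b_{2,i}$, and write

$$v_i=b_{1,i}^d\,b_{2,i}^d,\qquad \bar b_i=\max(b_{1,i},b_{2,i}),\qquad K_i(x',y')=\frac1{v_i}K\Big(\frac{x-x'}{b_{1,i}},\frac{y-y'}{b_{2,i}}\Big).$$

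Cattiaux, León and Prieur (2014), hereafter CLP, estimate $p_s(z)$, $b(z)p_s(z)$ and $b(z)$ by

$$\hat p_n=\frac1n\sum_{i=1}^nK_i(\hat Z_i),\qquad \hat H_n=\frac1n\sum_{i=1}^nK_i(\hat Z_i)\,\Delta_2(X_{i+2h_i},h_i),\qquad \hat b_n=\frac{\hat H_n}{\hat p_n}, \tag{1.2}$$

and $\sigma^2$ by

$$\hat\sigma_n=\frac3{2n}\sum_{i=1}^nh_i\,\Delta_2(X_{i+h_i},h_i)^{\otimes2},\qquad\text{where } a^{\otimes2}=aa^*. \tag{1.3}$$

Their proof of asymptotic normality starts with observed velocities. In that setting the density is handled by the dependent Lindeberg method of Bardet et al. (2008), and the drift by a separate argument with characteristic functions. Two more arguments then replace $Y_i$ by $\Delta_1(X_i,h_i)$ inside the kernel. Several steps are imported from Cattiaux et al. (2014-a, 2014-b). The replacement differentiates the kernel, which costs negative powers of the bandwidths.

We work with $\hat Z_i$ from the start. Once the Brownian increments are fixed, $\hat Z_i$ is locally the image of $Z_i$ under a map which is $O(h_i)$-close to a translation in $C^1$. A change of variables therefore gives the required moments of each summand, without differentiating $K$. Conditioning half a time unit earlier then produces a martingale. This single argument replaces the four just described.

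Splitting a kernel estimator into a martingale and a smoother predictable part is a known device. See Wu and Mielniczuk (2002), Zhao and Lin (2013) for mixing sequences, and Huang, Chen and Wu (2014) for recursive estimators of fully observed time series. Our contribution is the change of variables, which makes this device directly applicable to (1.2).

Section 2 collects the properties of the model. Section 3 treats the density and the drift. Section 4 covers arbitrary initial laws and compares our statements with those of CLP, including three corrections. Section 5 treats the variance.

In summary, under the hypotheses of Section 2, take $h_n=n^{-\beta}$ with $\beta$ slightly above $1/2$, slowly decreasing bandwidths and a kernel of high order. We recover the rates of CLP: any exponent below $1/2$ for the density, any exponent below $1/4$ for the drift, and $1/2$ for the variance. Taking $\beta=1/3$ instead gives any exponent below $1/3$ for the drift, a rate which CLP obtain only with observed velocities.

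## 2. The model and some of its properties.

We keep the hypotheses of CLP.

**Hypothesis $\mathcal H_1$.**

(i) $V$ is smooth and bounded below, it grows at most polynomially together with its derivatives up to order three, and $\liminf_{|x|\to\infty}x\cdot\nabla V(x)/|x|>0$.

(ii) $c$ is smooth and bounded, its derivatives up to order two grow at most polynomially, and its symmetric part is uniformly positive definite for large $|x|$.

**Hypothesis $\mathcal H_2$** covers two variants, in which smoothness and polynomial growth are retained. In the first, $c$ need only be bounded on each strip $\{|x|\le N\}$, and conditions (3.1) and (3.2) of Wu (2001) hold. In the second, $c$ is constant and the condition on $x\cdot\nabla V$ is replaced by that of Theorem 6.5 in Bakry et al. (2008).

One of these hypotheses is assumed throughout. Besides non-explosion, the smoothness of $b$ and the polynomial growth of $b$ and $\nabla b$, we use two known consequences. They are also the starting point of CLP; see Wu (2001), Bakry et al. (2008) and Section 2 of Cattiaux et al. (2014-a).

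**(P1)** $\mu$ has moments of all orders, and $p_s$ is smooth and positive.

**(P2)** The transition kernel satisfies $\|P_t(\zeta,\cdot)-\mu\|_{TV}\le\Psi(\zeta)\rho^t$ for some $\rho<1$ and some finite function $\Psi\in\mathbb L^1(\mu)$.

Except in Subsection 4.1, the process is stationary. Constants $C$ may change from line to line.

By (P2), bounded functions satisfy $|\mathrm{Cov}(\phi(Z_0),\psi(Z_t))|\le C\rho^t\|\phi\|_\infty\|\psi\|_\infty$. Hence

$$\mathrm{Var}\Big(\sum_{i=1}^n\phi_i(Z_{i-1/2})\Big)\le C\sum_{i=1}^n\|\phi_i\|_\infty^2. \tag{2.1}$$

Equation (1.1), (P1) and the polynomial growth of $b$ and $\nabla b$ give

$$\|Z_t-Z_0\|_q+\|b(Z_t)-b(Z_0)\|_q\le C_q\sqrt t\qquad(t\le1,\ 1\le q<\infty). \tag{2.2}$$

Let $\lambda_h(r)=h^{-2}(h-|r|)^+$, so that $\int\lambda_h=1$ and $\int\lambda_h^2=2/(3h)$. Integration by parts gives $\Delta_2(X_t,h)=\int\lambda_h(r-t)\,dY_r$, that is,

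$$\Delta_2(X_t,h)=\int\lambda_h(r-t)\,b(Z_r)\,dr+\sqrt{\frac2{3h}}\;\sigma g(t,h). \tag{2.3}$$

Here $g(t,h)$ is a standard Gaussian vector, linear in the increments of $W$ on $[t-h,t+h]$.

We need two rough bounds. The first follows from the classical combination of hypoellipticity with the closed graph theorem. For $d=1$, a related bound with a remainder term appears in Delattre, Gloter and Yoshida (2022).

**Lemma 2.4.** *For each closed ball $B$ there is a constant $C$ such that $P_{1/2}(\zeta,A)\le C\mu(A)$ for all $\zeta\in\mathbb R^{2d}$ and all Borel sets $A\subset B$.*

*Proof.* The Fokker–Planck operator is $\frac12\sum_{j=1}^d\mathcal V_j^2+\mathcal V_0-\mathrm{div}_yb$, where

$$\mathcal V_j=(\sigma\nabla_y)_j,\qquad \mathcal V_0=-\partial_t-y\cdot\nabla_x-b\cdot\nabla_y.$$

The fields $\mathcal V_j$, $[\mathcal V_j,\mathcal V_0]$ and $\mathcal V_0$ span $\mathbb R^{1+2d}$ at every point. By the theorem of Hörmander (1967), every distribution annihilated by this operator is smooth.

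The solutions in $\mathbb L^1((0,1)\times\mathbb R^{2d})$ form a closed subspace. Restriction from this subspace to $C([\frac14,\frac34]\times B)$ has a closed graph, so it is bounded. By Itô's formula, $P_t(\zeta,du)\,dt$ is a solution, and its mass is $1$ for every $\zeta$. Its density is therefore bounded on $[\frac14,\frac34]\times B$, uniformly in $\zeta$. By weak continuity in $t$, the section at $t=1/2$ is the density of $P_{1/2}(\zeta,\cdot)$. Finally, $\min_Bp_s>0$. □

The second bound serves only to discard a rare event. It comes from removing the drift by Girsanov's theorem, as is usual for this model (see Wu (2001)). We write $|A|$ for Lebesgue measure.

**Lemma 2.5.** *For $\delta\in(0,1)$, $h\in(0,1]$ and Borel sets $A$ with $0<|A|\le1$,*

$$\mathbb P\big((X_0,\Delta_1(X_0,h))\in A\big)\le C_\delta\,h^{-2d}|A|^{1-\delta}.$$

*Proof.* Put $\kappa=\delta/(3d+1)$ and $\tau=h|A|^\kappa\le h$. Let $u_t=\sigma^{-1}b(Z_t)$ on $[0,\tau]\cup[h,h+\tau]$ and $u_t=0$ elsewhere, and switch $u$ off if $\int_0^t|u|^2$ reaches $1$. By (P1) and Markov's inequality, this happens with probability at most $C_N\tau^N$, for every $N$.

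The process $\tilde W=W+\int_0^\cdot u_t\,dt$ is a Brownian motion under the Girsanov measure $\mathbb Q$. Since $\int|u|^2\le1$, we have $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^q\le e^{q^2/2}$ for $q\ge1$. Hölder's inequality gives $\mathbb P(\cdot)\le C_\kappa\mathbb Q(\cdot)^{1-\kappa}$.

For $a\in\{0,h\}$, set

$$\xi_a=X_a+\tau Y_a+\sigma\int_a^{a+\tau}(\tilde W_t-\tilde W_a)\,dt.$$

Unless $u$ is switched off, $\xi_a=X_{a+\tau}$. Under $\mathbb Q$ and given $\mathcal F_a$, the vector $\xi_a$ is Gaussian with covariance $\tau^3\sigma^2/3$. As $\xi_0$ is $\mathcal F_h$-measurable, the $\mathbb Q$-density of $(\xi_0,(\xi_h-\xi_0)/h)$ is at most $Ch^d\tau^{-3d}$. By stationarity, the probability to be estimated is thus at most

$$C\big(h^{-2d}|A|^{1-3d\kappa}\big)^{1-\kappa}+C_N|A|^{N\kappa}.$$

Take $N\ge1/\kappa$. □

## 3. The invariant density and the drift term in the stationary regime.

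### 3.1. The central limit theorem.

The kernel satisfies the following assumption.

**($\mathcal H_K$)** $K$ is smooth and compactly supported, $\int K=1$, and its moments of orders $1,\dots,m$ vanish, for some $m\ge1$.

We treat two cases at once, with this notation.

| Case | $\hat F_n$ | $f$ | $\eta_n$ | $\Lambda$ |
|---|---|---|---|---|
| density | $\hat p_n$ | $1$ | $1$ | $1$ |
| drift | $\hat H_n$ | $b$ | $h_n$ | $\frac23\sigma^2$ |

For $\varepsilon>0$, put

$$e_n(\varepsilon)=\frac1n\sum_{i=1}^n\big(\bar b_i^{\,m+1}+h_iv_i^{-\varepsilon}\big).$$

**Theorem 3.1.** *Assume $\mathcal H_1$ or $\mathcal H_2$, and $\mathcal H_K$. In either case of the table, suppose that*

1. *$b_{1,n}$, $b_{2,n}$ and $\eta_n$ are non-increasing, and $b_{1,n},b_{2,n},h_n\to0$;*
2. *$n\eta_nv_n\to\infty$;*
3. *$\frac1n\sum_{i=1}^n\frac{\eta_nv_n}{\eta_iv_i}\to\theta>0$.*

*Then, in the stationary regime, $\hat F_n-f(z)p_s(z)=(n\eta_nv_n)^{-1/2}N_n+R_n$, where*

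$$N_n\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ \theta\,p_s(z)\Big(\int K^2\Big)\Lambda\Big),\qquad \mathbb E|R_n|\le C_\varepsilon\,e_n(\varepsilon)\quad\text{for every }\varepsilon>0.$$

*In particular, $\sqrt{n\eta_nv_n}\,(\hat F_n-f(z)p_s(z))$ has this Gaussian limit if, in addition,*

4. *$\sqrt{n\eta_nv_n}\;e_n(\varepsilon)\to0$ for some $\varepsilon>0$.*

*The same statements hold under complete observation, that is, with $Z_i$ in place of $\hat Z_i$.*

**Remark 3.2.** Let $b_{j,n}=n^{-\alpha_j}$ and $h_n=n^{-\beta}$ for large $n$, with positive exponents. Put $\gamma=d(\alpha_1+\alpha_2)$ for the density and $\gamma=\beta+d(\alpha_1+\alpha_2)$ for the drift. Conditions (1)–(3) hold when $\gamma<1$, with $\theta=1/(1+\gamma)$. Condition (4) then holds when

$$1<\gamma+2\min\big(\beta,(m+1)\alpha_1,(m+1)\alpha_2\big).$$

The rate is $n^{(1-\gamma)/2}$. Choosing the $\alpha_j$ small and then $m$ large gives the density and drift exponents announced in the introduction. ♢

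### 3.2. Study of one summand.

In the density case, put $U_i=G_i=1$. In the drift case, put

$$U_i=\Delta_2(X_{i+2h_i},h_i),\qquad G_i=\sqrt{2/3}\;\sigma g(i+2h_i,h_i).$$

In both cases $\hat F_n=\frac1n\sum_{i\le n}K_i(\hat Z_i)U_i$ and $\mathbb E\,G_i^{\otimes2}=\Lambda$.

For a given $i$, write

$$h=h_i,\qquad w_t=\big(0,\sigma(W_{i+t}-W_i)\big)\in\mathbb R^{2d},\qquad \bar w=\frac1h\int_0^hw_t\,dt.$$

Let $B_r$ be the closed ball of centre $z$ and radius $r$. Define the truncated summand

$$T_i=K_i(\hat Z_i)\,U_i\,\mathbf 1_{\Omega_i}\mathbf 1_{\{Z_i\in B_3\}},\qquad \Omega_i=\Big\{\sup_{t\le h}|w_t|\le1\Big\}\cap\Big\{\sup_{h\le t\le3h}|w_t-w_h|\le1\Big\}.$$

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, the following hold for large $i$:*

(a) $\mathbb E|T_i|^k\le C\eta_i^{-k/2}v_i^{1-k}$ *for $k=1,2,3$;*

(b) $\eta_iv_i\,\mathbb E\,T_i^{\otimes2}=p_s(z)(\int K^2)\Lambda+o(1)$;

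(c) $|\mathbb ET_i-f(z)p_s(z)|\le C(\bar b_i^{\,m+1}+h_i)$;

(d) $\mathbb E|K_i(\hat Z_i)U_i-T_i|\le C_\varepsilon h_iv_i^{-\varepsilon}$ *for every $\varepsilon>0$.*

*Proof.* For large $i$ the support of $K_i$ lies in $B_1$. Also $\int|K_i|^k=v_i^{1-k}\int|K|^k$, and $\mathbb P(\Omega_i^c)\le C_Nh^N$ for every $N$.

**First step: the change of variables.** Fix a path $w$ in $\Omega_i$. All bounds in this step are uniform in that path. When $Z_i=\zeta$, we have $Z_{i+t}=\varphi_t(\zeta)$, where

$$\varphi_t(\zeta)=\zeta+w_t+\int_0^tD(\varphi_r(\zeta))\,dr,\qquad D(x',y')=(y',b(x',y')).$$

For $\zeta\in B_3$, $t\le3h$ and small $h$, this solution stays in $B_6$, where $D$ and $\nabla D$ are bounded. By Gronwall's lemma the integral, as a function of $\zeta$, is $O(h)$ in $C^1(B_3)$. Since $\Delta_1(X_i,h)$ is the mean velocity on $[i,i+h]$, it follows that on $\{Z_i\in B_3\}$

$$\hat Z_i=\Phi(Z_i),\qquad \Phi(\zeta)=\zeta+\bar w+\psi(\zeta),\qquad \|\psi\|_{C^1(B_3)}\le Ch,$$

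and that

$$Z_{i+t}=\hat Z_i+w_t-\bar w+O(h)\qquad(t\le3h). \tag{3.4}$$

Once $Ch\le1/2$, the map $\Phi$ is injective on $B_3$, with Jacobian $1+O(h)$. Its image contains $B_1$: for $u\in B_1$, the map $\zeta\mapsto u-\bar w-\psi(\zeta)$ is a contraction of $B_3$ into itself. Moreover $\Phi^{-1}(u)=u-\bar w+O(h)$.

Now $Z_i$ has density $p_s$ and is independent of $w$. So, on $\Omega_i$,

$$\mathbb P\big(\hat Z_i\in du,\ Z_i\in B_3\ \big|\ w\big)=\big(p_s(u-\bar w)+O(h)\big)\,du\qquad(u\in B_1). \tag{3.5}$$

**Second step: proof of (a) and (b).** The variable $G_i$ is a function of $w$. On $\Omega_i\cap\{Z_i\in B_3\}$, formula (2.3) gives $\sqrt{\eta_i}\,U_i=G_i+O(\sqrt h)$. Thus (3.5) yields (a), and also

$$\eta_iv_i\,\mathbb E\,T_i^{\otimes2}=\mathbb E\Big[\mathbf 1_{\Omega_i}G_i^{\otimes2}\int v_iK_i^2(u)\,p_s(u-\bar w)\,du\Big]+O(\sqrt h).$$

In this integral $p_s(u-\bar w)=p_s(z)+O(\bar b_i+|\bar w|)$, which proves (b).

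**Third step: proof of (c).** In the drift case, the Gaussian term of (2.3) contributes nothing to $\mathbb ET_i$. Indeed, reversing the signs of the Brownian increments after time $i+h$ preserves $Z_i$, $\hat Z_i$ and $\Omega_i$, and changes the sign of $G_i$.

In both cases, what remains of $U_i$ is an average of $f(Z_{i+t})$ over $t\le3h$. By (3.4) and (3.5), $\mathbb ET_i$ is the corresponding average of

$$\int K_i(u)\,\mathbb E\big[\mathbf 1_{\Omega_i}\,f(u+w_t-\bar w)\,p_s(u-\bar w)\big]\,du+O(h).$$

On $\Omega_i$, Taylor's formula writes $f(u+w_t-\bar w)p_s(u-\bar w)$ as $(fp_s)(u)$, plus a term linear in $w$, plus $O(|w_t|^2+|\bar w|^2)$. The linear term integrates to zero over $\Omega_i$, which is invariant under $w\mapsto-w$. The remainder has mean $O(h)$. Hence

$$\mathbb ET_i=\int K_i\,fp_s+O(h).$$

Expanding $fp_s$ at $z$ to order $m$ and using $\mathcal H_K$ gives (c).

**Fourth step: proof of (d).** The difference in (d) vanishes unless both $\{\hat Z_i\in\operatorname{supp}K_i\}$ and $\Omega_i^c\cup\{|\hat Z_i-Z_i|>2\}$ occur. By Lemma 2.5, the first event has probability at most $Ch^{-2d}v_i^{1-\delta}$. By (2.2), the second has probability at most $C_Nh^N$. By (2.3), $\|U_i\|_q\le C_qh^{-1/2}$ for every finite $q$. Hölder's inequality with exponents $1/(1-\delta)$, $2/\delta$, $2/\delta$ therefore bounds the expectation by

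$$Cv_i^{-1}\big(h^{-2d}v_i^{1-\delta}\big)^{1-\delta}\,h^{N\delta/2}\,h^{-1/2}\le Ch\,v_i^{-2\delta},$$

for $N$ large. Take $\delta=\min(\varepsilon,1)/2$. □

The lemma also holds under complete observation. Replace $\Phi$ by the identity and $\bar w$ by $0$, and use the local boundedness of $p_s$ instead of Lemma 2.5.

### 3.3. Proof of Theorem 3.1.

Redefine finitely many $T_i$ as $0$, so that for all the others Lemma 3.3 applies and $3h_i\le1/2$. Each $T_i$ is now $\mathcal F_{i+1/2}$-measurable. Set

$$N_n=\sqrt{\frac{\eta_nv_n}{n}}\sum_{i=1}^n(T_i-\mathbb ET_i).$$

The bound on $R_n$ follows from (c) and (d), the initial terms being absorbed in the constant.

Fix a vector $a$ (a scalar in the density case), and put

$$S_i=\sqrt{\eta_iv_i}\;a\cdot T_i,\qquad c_{n,i}=\sqrt{\frac{\eta_nv_n}{n\eta_iv_i}},\qquad \omega=p_s(z)\Big(\int K^2\Big)\,a\cdot\Lambda a.$$

Then $a\cdot N_n=\sum_{i\le n}c_{n,i}(S_i-\mathbb ES_i)$. By (1), (3), (a) and (b),

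$$c_{n,i}^2\le\frac1n,\qquad \sum_{i\le n}c_{n,i}^2\to\theta,\qquad \mathbb E|S_i|^k\le Cv_i^{1-k/2}\quad(k=1,2,3),\qquad \mathbb ES_i^2\to\omega.$$

Let $m_i=\mathbb E[S_i\mid\mathcal F_{i-1/2}]$ and $q_i=\mathbb E[S_i^2\mid\mathcal F_{i-1/2}]$. By the Markov property, both are functions of $Z_{i-1/2}$. Since $\mathbb E[|S_i|^k\mid\mathcal F_i]$ is a function of $Z_i$ vanishing outside $B_3$, Lemma 2.4 gives

$$|m_i|\le C\,\mathbb E|S_i|\le C\sqrt{v_i},\qquad q_i\le C\,\mathbb ES_i^2\le C.$$

By (2.1), therefore,

$$\mathrm{Var}\Big(\sum_{i\le n}c_{n,i}m_i\Big)\le\frac Cn\sum_{i\le n}v_i\to0,\qquad \mathrm{Var}\Big(\sum_{i\le n}c_{n,i}^2q_i\Big)\le\frac Cn.$$

The first bound shows that $a\cdot N_n$ differs by $o_{\mathbb P}(1)$ from the sum of the martingale differences $c_{n,i}(S_i-m_i)$. The second, together with $|m_i|\le C\sqrt{v_i}$, shows that their conditional variances satisfy

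$$\sum_{i\le n}c_{n,i}^2(q_i-m_i^2)=\sum_{i\le n}c_{n,i}^2\,\mathbb ES_i^2+o_{\mathbb P}(1)\xrightarrow{\ \mathbb P\ }\theta\omega.$$

Finally, by (2),

$$\sum_{i\le n}c_{n,i}^3\,\mathbb E|S_i-m_i|^3\le\frac C{\sqrt{nv_n}}\to0.$$

The last two displays are the variance condition and the Lyapunov condition of the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1). Hence $a\cdot N_n$ converges in law to $\mathcal N(0,\theta\omega)$. The Cramér–Wold device concludes the proof. □

### 3.4. The drift term.

The numerator and the denominator of $\hat b_n$ use the same steps $h_i$, but may use different bandwidths. We distinguish them by superscripts $H$ and $p$, and set $\hat b_n=0$ if $\hat p_n=0$.

**Corollary 3.6.** *Assume $\mathcal H_1$ or $\mathcal H_2$, and $\mathcal H_K$. Let $\hat H_n$ satisfy (1)–(4) and let $\hat p_n$ satisfy (1)–(3). Suppose either that their bandwidths coincide, or that $\hat p_n$ also satisfies (4) and*

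$$h_nv_n^H/v_n^p\to0. \tag{3.7}$$

*Then, in the stationary regime and under partial or complete observation,*

$$\sqrt{nh_nv_n^H}\,\big(\hat b_n-b(z)\big)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ \frac{2\theta^H}{3p_s(z)}\Big(\int K^2\Big)\sigma^2\Big).$$

*Proof.* In both situations, (3.7) holds and $\sqrt{nh_nv_n^H}\,e_n^p(\varepsilon)\to0$ for some $\varepsilon$. By Theorem 3.1, $\sqrt{nh_nv_n^H}\,(\hat p_n-p_s(z))\to0$ in probability. Apply Theorem 3.1 and Slutsky's lemma to the identity, valid when $\hat p_n\neq0$,

$$\hat p_n\,(\hat b_n-b(z))=\big(\hat H_n-b(z)p_s(z)\big)-b(z)\big(\hat p_n-p_s(z)\big). \tag{3.8}$$

□

## 4. Further results and comments.

### 4.1. Non stationary case.

The central limit theorems for the estimators in Sections 3 and 5 hold for every initial law $\nu$.

Indeed, consider a centred empirical mean from (1.2) or (1.3), multiplied by a factor which is $o(n)$. For fixed $l$, deleting the summands with $i<l$ changes it by $o(1)$ almost surely. What remains is a function of $(Z_t)_{t\ge l}$, so its law is within $\|\nu P_l-\mu\|_{TV}$ of its stationary law. This distance tends to $0$, by (P2) and dominated convergence. Let $n\to\infty$ and then $l\to\infty$. The result for $\hat b_n$ follows again from (3.8).

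### 4.2. Comparison with earlier results.

All numbering and comments below refer to the version of CLP dated October 3, 2014. Their hypotheses imply those of Theorem 3.1 as follows.

- **Density, partial observation (their Theorem 4.1).** Their (1a)–(3a) give our (1)–(3). Their (4a) and (6a) give (4) with $\varepsilon=1-1/p$, since eventually $v_i^{-\varepsilon}\le b_{1,i}^{-d\varepsilon}b_{2,i}^{-d-1}$. Their (5a) is not needed.
- **Drift (their Theorems 3.12 and 4.7).** Their (1b)–(5b) are our (1)–(4), with $\varepsilon=1-1/r$. Their (6b)–(8b) are not needed. Partial observation thus requires no extra condition.
- **Density, complete observation (their Theorem 3.5).** This estimator does not involve $h_i$, so we may take $h_i=4^{-i}\min(1,v_i)$ and $\varepsilon=1$.

Their Corollary 3.18 is the case of equal bandwidths in Corollary 3.6. Three points in their statements need correction.

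*The drift variance.* CLP print $\theta/3$ where we have $2\theta/3$. The noise in a second difference is the sum of two independent Brownian integrals, each with covariance $h^3\sigma^2/3$. This gives the factor $2/3$ in (2.3).

*The variance estimator.* Their formula (1.5) has the weight $1/h_i$. With $\Delta_2$ normalized as in their (1.2), formula (2.3) shows that the weight must be $h_i$.

*Two sets of bandwidths.* In the notation of Remark 3.2, the assumptions of their Corollary 4.12 give $\gamma^p<1$, $\gamma^H<1$, $\beta>1/2$, and $m\alpha>1$ for all four bandwidth exponents $\alpha$. So both estimators satisfy (1)–(4). These assumptions do not imply (3.7), which reads $\gamma^p<\gamma^H$, and (3.7) cannot simply be dropped.

For example, they allow $\beta=0.6$ and $d\alpha_1^p=0.9$, with the other three exponents small. Then $\gamma^p>\gamma^H$. If $b(z)\ne0$, Theorem 3.1 and (3.8) show that the normalized error of $\hat b_n$ is not tight. If $b(z)=0$, the same identity shows that (3.7) is unnecessary. With (3.7) added and the variance corrected, their corollary is contained in Corollary 3.6.

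## 5. The variance term.

As in CLP and Cattiaux et al. (2016), we freeze the drift at the start of each window. Doing so before squaring avoids the Itô expansion into double integrals.

**Theorem 5.1** (Theorem 6.1 of CLP)**.** *Assume $\mathcal H_1$ or $\mathcal H_2$, and $n^{-1/2}\sum_{i\le n}h_i\to0$. Then*

$$\sqrt n\,(\hat\sigma_n-\sigma^2)\xrightarrow{\ \mathcal D\ }\sigma\,\mathcal N_{d,d}\,\sigma,$$

*where $\mathcal N_{d,d}$ is a symmetric matrix whose entries $(k,l)$, $k\ge l$, are independent with laws $\mathcal N(0,1+\delta_{k,l})$.*

*Proof.* The vectors $g_i=g(i+h_i,h_i)$ are independent and standard Gaussian. Each $g_i$ is $\mathcal F_{i+1}$-measurable and independent of $\mathcal F_i$. By (2.2) and (2.3),

$$\sqrt{3h_i/2}\;\Delta_2(X_{i+h_i},h_i)=\sigma g_i+\sqrt{3h_i/2}\;b(Z_i)+r_i,\qquad \|r_i\|_2\le Ch_i.$$

The tensor square of the right-hand side is $\sigma g_i^{\otimes2}\sigma+M_i+r_i'$, where $\mathbb E|r_i'|\le Ch_i$ and

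$$M_i=\sqrt{3h_i/2}\,\big(\sigma g_i\,b(Z_i)^*+b(Z_i)\,g_i^*\sigma\big).$$

The $M_i$ are martingale differences with $\mathbb E|M_i|^2\le Ch_i$. Consequently,

$$\mathbb E\Big|\frac1{\sqrt n}\sum_{i\le n}(M_i+r_i')\Big|\le C\Big(\frac1n\sum_{i\le n}h_i\Big)^{1/2}+\frac C{\sqrt n}\sum_{i\le n}h_i\to0.$$

It remains to apply the classical central limit theorem to the i.i.d. centred matrices $g_i^{\otimes2}-Id$. Their entries with $k\ge l$ are uncorrelated and have variances $1+\delta_{k,l}$. □
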